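\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\s}{\mathsf{s}}
\newcommand{\ts}{\tilde{\sigma}}

\title{A Short Proof of Enhanced Parallelism in\\ Decentralized Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
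\maketitle

\begin{abstract}
Decentralized Anytime SGD, due to Eisen, Dorfman and Levy, attains the optimal statistical rate for $N$ samples with as many as $\bigO(\rho\sqrt N)$ machines, where $\rho$ is the spectral gap of the network. Its convergence proof passes through sixteen lemmas. In this work, we give a self-contained proof consisting of two short inductions, for the same algorithm, assumptions and learning rate, and with smaller constants. We measure both the disagreement between machines and the resulting bias in root mean square, where the triangle inequality suffices to control them. We also determine the worst-case error of the method up to a factor of $16$. In particular, a lower-order term that appears in the original proof, but not in the original statement, is necessary in a bound with absolute constants.
\end{abstract}

\section{Introduction}

In decentralized learning, $M$ machines train a common model while communicating only with their neighbors. Given a budget of $N$ samples, more machines mean fewer rounds, and hence less time to reach agreement. The \emph{parallelism bound} of a method is the largest $M$ for which its error is still $\bigO(1/\sqrt N)$.

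For smooth convex losses, \citet{eisen} proved that their algorithm, Decentralized Anytime SGD (DAT-SGD), has a parallelism bound of order $\rho\sqrt N$. The reason is easy to state: gradients are queried at running averages, which move slowly enough for gossip to keep them together. The proof is considerably longer. It couples three consensus distances, solves a recursion involving the entire past, and imports a separate bound on the distance of the iterates from the optimum.

In this work, we prove their main theorem (Theorem~4.1 there, Theorem~\ref{thm:main} here) from two observations: \textbf{(1)} a bias in the gradient increases the \emph{square root} of a standard potential by at most the displacement it causes; and \textbf{(2)} the \emph{unsquared} consensus distances satisfy linear inequalities, which a one-step induction solves. The proof relies on no external lemma. Table~\ref{tab:compare} lists what these observations replace.

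\begin{table}[ht]
\centering\small
\caption{\textbf{The two proofs.} Lemma numbers in the middle column are those of \citet{eisen}.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Task & Original proof & This work\\
\midrule
Progress of the average & Online-to-batch and regret bounds (A.1--A.3) & Lemma~\ref{lem:anytime}\\
Distance to the optimum & Lemma 3 of \citet{dahan} & no separate step\\
Gradient norms & Self-bounding system of $T$ inequalities (D.2, D.3) & no separate step\\
Consensus distances & Coupled squared recursions (C.1, C.2, C.4) & Lemma~\ref{lem:spread}\\
Solving the recursions & Unrolling, recursion with memory (C.3, C.5, D.4, D.5) & no separate step\\
Learning rate & Tuning lemma (D.6) & substitution\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Gradient methods with gossip averaging were analyzed by \citet{nedic}, and their stochastic versions by \citet{lian} and \citet{koloskova}. The last of these analyses gives a parallelism bound of order at most $\rho^{1/2}N^{1/4}$, against $\sqrt N$ for centralized minibatch SGD \citep{dekel}. DAT-SGD closed this gap for constant $\rho$, building on the Anytime scheme of \citet{cutkosky} and on its analysis under bias by \citet{dahan}. More recently, \citet{kluger} reached $\sqrt\rho\,N^{3/4}$, up to logarithmic factors. Their result concerns a different, accelerated algorithm and gives no guarantee for DAT-SGD, for which we know of no proof besides the original one.

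Our ingredients have precedents. Up to a shift in the weights, our potential and its decrease under unbiased gradients are those of \citet[Theorem~7]{taylor}; related potentials for the heavy ball method appear in \citet{ghadimi} and \citet{sebbouh}. Bounds in which gradient errors add to the initial distance were proved for deterministic methods by \citet{schmidt}, and applied to networks by \citet{chen}. Unsquared consensus estimates go back at least to \citet{nedic}. From \citet{eisen} we keep the overall plan of viewing the network average as Anytime SGD with a bias controlled by consensus. Our contribution is the short way of carrying out this plan.

\section{Problem Setup and Background}

The goal is to minimize a convex function $f=\frac1M\sum_{i=1}^M f_i$ on $\R^d$, where $f_i(x)=\E_{z\sim\mathcal D_i}[f_i(x,z)]$ is held by machine $i$. The individual $f_i$ need not be convex. We fix a minimizer $x^*$ and an initial point $w_1\ne x^*$, and write $f^*=f(x^*)$ and $D_1=\norm{w_1-x^*}$. Samples are independent across machines and rounds, and $\nabla f_i(x,z)$ is unbiased for $\nabla f_i(x)$.

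\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.\footnote{\citet{eisen} display smoothness as a quadratic upper bound, and use the Lipschitz form in the proofs of their Lemmas 4.3 and C.2. The two forms are equivalent for convex $f_i$.}
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
$\E_{z\sim\mathcal D_i}\norm{\nabla f_i(x,z)-\nabla f_i(x)}^2\le\sigma^2$ for all $x$ and $i$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
$\frac1M\sum_{i}\norm{\nabla f_i(x)-\nabla f(x)}^2\le\zeta^2$ for all $x$.
\end{assumption}

Convexity and smoothness give $f(x)+\ip{\nabla f(x)}{y-x}\le f(y)\le f^*+\frac L2\norm{y-x^*}^2$. At $y=x^*+\nabla f(x)/L$, this becomes the textbook inequality
\begin{equation}\label{eq:coco}
2\ip{\nabla f(x)}{x-x^*}\ \ge\ 2\bigl(f(x)-f^*\bigr)+\tfrac1L\norm{\nabla f(x)}^2 .
\end{equation}

\paragraph{Decentralized Training.}
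We stack local vectors as the columns of a matrix $Z=(z^1,\dots,z^M)$ and denote their mean by $\bar z$. A gossip step replaces $Z$ by $ZP$, where $P$ is symmetric and doubly stochastic, and so leaves $\bar z$ unchanged. The spectral gap is $\rho=1-|\lambda_2|\in(0,1]$, where $\lambda_2$ is the eigenvalue of $P$ that is second largest in modulus.

\begin{definition}[Spread]
The spread of a random matrix $Z$ is $\s(Z)\coloneqq\bigl(\frac1M\sum_i\E\norm{z^i-\bar z}^2\bigr)^{1/2}$.
\end{definition}

\begin{property}\label{prop:spread}
The spread is a seminorm, $\s(Z)^2\le\frac1M\sum_i\E\norm{z^i}^2$, and $\s(ZP)\le(1-\rho)\,\s(Z)$.
\end{property}

Indeed, $\s(Z)^2=\frac1M\E\norm{Z\Pi}_F^2$ for the orthogonal projection $\Pi=I-\frac1M\mathbf 1\mathbf 1^\top$, and $ZP\Pi=(Z\Pi)(\Pi P)$ with $\norm{\Pi P}_{\mathrm{op}}\le1-\rho$.

\section{The Pitfall of Squared Distances}

This section is motivation only. A bias $b_t$ enters the squared distance to the optimum through the cross term $\ip{b_t}{w_t-x^*}$. Splitting this term by Young's inequality creates the need for a bound on $\sum_t\E\norm{w_t-x^*}^2$. That bound involves the gradient norms, which in turn involve the very errors being estimated. Squared consensus distances produce similar cross terms, and eliminating one distance in favor of another leaves a sum over all earlier rounds.

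Only the zero-mean noise in the averaged gradient benefits from squaring, because its cross term vanishes. We therefore add that noise to the potential itself, and treat the bias and the consensus distances after taking square roots.

\section{DAT-SGD: A Proof by Two Inductions}

Section~\ref{sec:anytime} analyzes a single machine with biased gradients. Section~\ref{sec:extension} recalls the decentralized algorithm and states the theorem. Section~\ref{sec:proof} proves it, using a bound on the spread that we establish in Section~\ref{sec:bias}.

\subsection{Anytime SGD with Biased Gradients}\label{sec:anytime}

With linear weights $\alpha_t=t$, the averaging coefficient of \citet{eisen} is $\alpha_t/(\alpha_1+\dots+\alpha_t)=2/(t+1)$. Starting from $x_1=w_1$, their Anytime update with noise $\xi_t$ and bias $b_t$ thus reads
\begin{equation}\label{eq:anytime}
w_{t+1}=w_t-\eta t\,\bigl(\nabla f(x_t)+\xi_t+b_t\bigr),\qquad
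x_{t+1}=\tfrac{t-1}{t+1}\,x_t+\tfrac{2}{t+1}\,w_{t+1}.
\end{equation}
Set $x_0\coloneqq x_1$ and $\Delta_t\coloneqq\E[f(x_t)-f^*]$, and define the potential
\[
\Phi_t\coloneqq\E\norm{w_{t+1}-x^*}^2+\eta t^2\Delta_t,\qquad\text{so that }\Phi_0=D_1^2 .
\]

\begin{lemma}\label{lem:anytime}
Let $0<\eta\le\frac1{LT}$. Suppose that $\E[\xi_t\mid w_t,x_t]=0$, $\E\norm{\xi_t}^2\le\nu^2$ and $\E\norm{b_t}^2\le\beta^2$ for all $t$, where $\nu,\beta\ge0$. Then, for $0\le t\le T$,
\[
\sqrt{\Phi_t}\ \le\ \sqrt{D_1^2+t(\eta T\nu)^2}+t\,\eta T\beta .
\]
\end{lemma}

\begin{proof}
Fix $1\le t\le T$ and write $\nabla_t=\nabla f(x_t)$. We apply the three parts of the step one after another.

\emph{Gradient.} The averaging rule says that $2(w_t-x_t)=(t-2)(x_t-x_{t-1})$. By convexity,
\[
2\,\E\ip{\nabla_t}{w_t-x_t}\ge(t-2)(\Delta_t-\Delta_{t-1}),
\]
where both sides vanish for $t=1$. Adding \eqref{eq:coco} and using $1/L\ge\eta t$ gives
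\[
2\,\E\ip{\nabla_t}{w_t-x^*}\ \ge\ t\Delta_t-(t-2)\Delta_{t-1}+\eta t\,\E\norm{\nabla_t}^2 .
\]
Let $u_t\coloneqq w_t-x^*-\eta t\nabla_t$. Expanding the square and using $t(t-2)\le(t-1)^2$, we obtain
\[
\E\norm{u_t}^2+\eta t^2\Delta_t\ \le\ \E\norm{w_t-x^*}^2+\eta t(t-2)\Delta_{t-1}\ \le\ \Phi_{t-1}.
\]

\emph{Noise.} Since $\E\ip{u_t}{\xi_t}=0$, replacing $u_t$ by $u_t-\eta t\xi_t$ adds at most $(\eta T\nu)^2$ to the left-hand side.

\emph{Bias.} Subtracting $\eta tb_t$ as well yields $w_{t+1}-x^*$. By Minkowski's inequality, this increases the root mean square norm of the vector by at most $\eta T\beta$. The triangle inequality in the plane,
\begin{equation}\label{eq:plane}
\sqrt{(p+q)^2+r}\le\sqrt{p^2+r}+q\qquad(p,q,r\ge0),
\end{equation}
applied with $q=\eta T\beta$ and $r=\eta t^2\Delta_t$, therefore gives
\[
\sqrt{\Phi_t}\ \le\ \sqrt{\Phi_{t-1}+(\eta T\nu)^2}+\eta T\beta .
\]
The lemma follows by induction on $t$, using \eqref{eq:plane} with $q=(t-1)\eta T\beta$ and $r=(\eta T\nu)^2$.
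\end{proof}

\subsection{Extension to the Decentralized Setup}\label{sec:extension}

In DAT-SGD \citep[Algorithm~2]{eisen}, all machines start from $w_1^i=x_1^i=w_1$. In round $t$, machine $i$ draws $z_t^i\sim\mathcal D_i$, computes $g_t^i=\nabla f_i(x_t^i,z_t^i)$, and forms
\[
w^i_{t+1/2}=w_t^i-\eta t\,g_t^i,\qquad x^i_{t+1/2}=\tfrac{t-1}{t+1}\,x_t^i+\tfrac2{t+1}\,w^i_{t+1/2}.
\]
One gossip step is then applied to each of the two vectors. In matrix form,
\begin{equation}\label{eq:dat}
W_{t+1}=(W_t-\eta t\,G_t)P,\qquad X_{t+1}=\tfrac{t-1}{t+1}\,X_tP+\tfrac2{t+1}\,W_{t+1}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:het} hold, and put $K\coloneqq\sqrt{5120}\,L$ and $\ts\coloneqq\sqrt{2\sigma^2+\zeta^2}$. For any $T\ge1$, run DAT-SGD with linear weights and
\begin{equation}\label{eq:eta}
\eta=\min\left\{\frac1{24LT},\ \frac{\rho^2}{K},\ \frac{D_1\sqrt M}{\sqrt3\,\sigma T^{3/2}},\ \sqrt{\frac{D_1}{2K\ts}}\,\frac\rho T\right\},
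\end{equation}
where an entry with a zero denominator is $+\infty$. Then
\begin{equation}\label{eq:main}
\E[f(\bar x_T)-f^*]\le\frac{2D_1^2}{\eta T^2}
=\max\left\{\frac{2\sqrt3\,\sigma D_1}{\sqrt{MT}},\ \frac{2\sqrt2\,D_1^{3/2}\sqrt{K\ts}}{\rho T},\ \frac{48LD_1^2}{T},\ \frac{2KD_1^2}{\rho^2T^2}\right\}.
\end{equation}
\end{theorem}

The original proof \citep[Appendix~B]{eisen} ends with the sum of the same four terms, each with a constant at least twice as large. The original statement lists only the first three:
\begin{equation}\label{eq:three}
\E[f(\bar x_T)-f^*]\le\bigO\left(\frac{\sigma D_1}{\sqrt{MT}}+\frac{D_1^{3/2}\sqrt{L\ts}}{\rho T}+\frac{LD_1^2}{T}\right).
\end{equation}
This follows from \eqref{eq:main}, with an absolute constant, once $T\ge\rho^{-2}$ or $\rho T\ge\sqrt{LD_1/\ts}$, since the fourth term is then dominated by the third or the second. Section~\ref{sec:tight} settles the remaining range: \eqref{eq:three} holds for every $T\ge1$ if the constant may depend on $LD_1/\ts$, and is false with an absolute constant.

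In terms of $N=MT$, and with $L,D_1,\sigma,\zeta$ fixed, \eqref{eq:main} is of order $1/\sqrt N+M/(\rho N)+M^2/(\rho N)^2$. This recovers the parallelism bound $M\le\bigO(\rho\sqrt N)$. The guarantee for individual machines \citep[Corollary~4.2]{eisen} carries over as well; see Appendix~\ref{app:local}.

\begin{corollary}\label{cor:local}
In the setting of Theorem~\ref{thm:main}, every machine $i$ satisfies
\[
\E[f(x_T^i)-f^*]\le\frac{4D_1^2}{\eta T^2}+\frac{M\ts D_1}{8\rho^2T^2}.
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Gossip preserves means. Hence, by \eqref{eq:dat}, the pair $(\bar w_t,\bar x_t)$ follows \eqref{eq:anytime} with
\[
\xi_t=\frac1M\sum_{i=1}^M\bigl(g_t^i-\nabla f_i(x_t^i)\bigr),\qquad
b_t=\frac1M\sum_{i=1}^M\bigl(\nabla f_i(x_t^i)-\nabla f_i(\bar x_t)\bigr).
\]
Given the past, the summands of $\xi_t$ are independent and centered, so we may take $\nu^2=\sigma^2/M$. Jensen's inequality and smoothness give $\E\norm{b_t}^2\le L^2\s(X_t)^2$, so Lemma~\ref{lem:spread} below lets us take $\beta=4L\eta\ts/\rho^2$.

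Note that $K\ge64L$. The first two entries of \eqref{eq:eta} ensure that Lemmas~\ref{lem:anytime} and~\ref{lem:spread} apply. The third gives $\eta^2T^3\nu^2\le D_1^2/3$, and the fourth gives $\eta T^2\beta\le2LD_1/K\le D_1/32$. Therefore,
\begin{equation}\label{eq:phi}
\Phi_t\le\bigl(\sqrt{4/3}+1/32\bigr)^2D_1^2\le2D_1^2\qquad(0\le t\le T).
\end{equation}
Since $\eta T^2\,\E[f(\bar x_T)-f^*]\le\Phi_T$, the theorem follows.\qed

\subsection{Bounding the Bias}\label{sec:bias}

The spread of the iterates may grow linearly in $t$. They enter the query points with weight $2/(t+1)$, which cancels this growth.

\begin{lemma}\label{lem:spread}
Under Assumptions~\ref{as:smooth}--\ref{as:het}, if $\eta\le\frac{\rho^2}{8L}$, then the sequences \eqref{eq:dat} satisfy, for all $t\ge1$,
\[
\s(W_t)\le\frac{2\eta\ts t}{\rho}\qquad\text{and}\qquad\s(X_t)\le\frac{4\eta\ts}{\rho^2}.
\]
\end{lemma}

\begin{proof}
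Both spreads vanish at $t=1$. Suppose the bounds hold at time $t$, and split
\[
g_t^i=\bigl(g_t^i-\nabla f_i(x_t^i)\bigr)+\nabla f_i(\bar x_t)+\bigl(\nabla f_i(x_t^i)-\nabla f_i(\bar x_t)\bigr).
\]
By Property~\ref{prop:spread}, together with the noise, heterogeneity and smoothness assumptions respectively,
\[
\s(G_t)\le\sigma+\zeta+L\,\s(X_t)\le\sqrt2\,\ts+\tfrac12\ts\le2\ts .
\]
Applying Property~\ref{prop:spread} to \eqref{eq:dat} completes the induction:
\begin{align*}
\s(W_{t+1})&\le(1-\rho)\,\s(W_t)+\eta t\,\s(G_t)\le(1-\rho)\frac{2\eta\ts t}{\rho}+2\eta\ts t=\frac{2\eta\ts t}{\rho},\\
\s(X_{t+1})&\le(1-\rho)\,\s(X_t)+\frac{2\,\s(W_{t+1})}{t+1}\le(1-\rho)\frac{4\eta\ts}{\rho^2}+\frac{4\eta\ts}{\rho}=\frac{4\eta\ts}{\rho^2}.\qedhere
\end{align*}
\end{proof}

\section{Tightness}\label{sec:tight}

The proof of the theorem is now complete. We next check that the argument loses only a constant factor, whatever the values of the parameters.

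\begin{proposition}\label{prop:tight}
Fix $L,D_1,\sigma,\zeta,M,P,T$, let $\eta$ be given by \eqref{eq:eta}, and put $\mu\coloneqq\min\{L,1/(\eta T^2)\}$. Every problem satisfying Assumptions~\ref{as:smooth}--\ref{as:het} with these parameters has $\E[f(\bar x_T)-f^*]\le2\mu D_1^2$, and some such problem has $f(\bar x_T)-f^*\ge\mu D_1^2/8$.
\end{proposition}

\begin{proof}
The point $\bar x_T$ is a fixed convex combination of $\bar w_1,\dots,\bar w_T$. Thus \eqref{eq:phi} gives $\E\norm{\bar x_T-x^*}^2\le2D_1^2$, and smoothness gives $\E[f(\bar x_T)-f^*]\le LD_1^2$. Together with \eqref{eq:main}, this proves the upper bound.

For the lower bound, take $d=1$, $w_1=D_1$ and $f_i(x,z)=\mu x^2/2$. The assumptions hold, and all machines carry the same values $w_t,x_t$. If $t<T$ and $x_1,\dots,x_t\in[D_1/2,D_1]$, then
\[
0\le D_1-w_{t+1}=\eta\mu\sum_{\tau=1}^t\tau x_\tau\le\eta\mu\,\frac{T^2}{2}\,D_1\le\frac{D_1}2 .
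\]
So $w_{t+1}$, and with it $x_{t+1}$, lies in the same interval. By induction $x_T\ge D_1/2$, and $f(x_T)\ge\mu D_1^2/8$.
\end{proof}

\paragraph{The Three-Term Bound.}
As just shown, the error never exceeds $LD_1^2$. The fourth term of \eqref{eq:main} can therefore be replaced by
\[
\min\left\{LD_1^2,\ \frac{2KD_1^2}{\rho^2T^2}\right\}\le\frac{\sqrt{2KL}\,D_1^2}{\rho T}\le12\sqrt{\frac{LD_1}{\ts}}\cdot\frac{D_1^{3/2}\sqrt{L\ts}}{\rho T}\qquad(\ts>0).
\]
Hence \eqref{eq:three} holds for all $T$, $M$ and $\rho$, with a constant depending only on $LD_1/\ts$.

This dependence cannot be removed. Take $L=D_1=1$, $\sigma=\zeta=T^{-2}$, and two machines with $P_{12}=1/(2T)$, so that $\rho=1/T$. Then $\eta T^2\le1/K$ and $\mu=1$, so the error can be at least $1/8$, while the three terms of \eqref{eq:three} sum to $\bigO(1/T)$. This affects neither the inequality derived in the appendix of \citet{eisen} nor their parallelism bound.

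\section{Conclusion and Future Work}

We derived the convergence of DAT-SGD from one induction on a potential and one on the spread, and showed that the resulting bound is tight for the learning rate \eqref{eq:eta}. Each entry of that learning rate has a single role in the proof. In particular, the entry $\rho^2/K$, which causes the fourth term, serves only to keep $L\,\s(X_t)$ below $\ts/2$ in Lemma~\ref{lem:spread}. We leave open whether it can be dropped when every $f_i$ is convex, and whether an equally short proof exists when heterogeneity is bounded only at the optimum.

\appendix

\section{Proof of Corollary~\ref{cor:local}}\label{app:local}

Adding the smoothness upper bounds around $x$ at the points $y$ and $2x-y$ gives
\[
f(y)+f^*\le f(y)+f(2x-y)\le2f(x)+L\norm{y-x}^2 .
\]
Take $x=\bar x_T$ and $y=x_T^i$. Since $\E\norm{x_T^i-\bar x_T}^2\le M\s(X_T)^2$, we get
\[
\E[f(x_T^i)-f^*]\le2\,\E[f(\bar x_T)-f^*]+LM\,\s(X_T)^2 .
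\]
Theorem~\ref{thm:main} bounds the first term. For the second, Lemma~\ref{lem:spread}, the last entry of \eqref{eq:eta} and $K\ge64L$ give
\[
LM\,\s(X_T)^2\le\frac{16LM\eta^2\ts^2}{\rho^4}\le\frac{8L}{K}\cdot\frac{M\ts D_1}{\rho^2T^2}\le\frac{M\ts D_1}{8\rho^2T^2},
\]
as claimed.\qed

\end{document}
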